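# Step size growth thresholds for an inertial projection method for solving variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inertial half-space projection method of Li and Wang lets its adaptive step size grow by at most $a_n$ at iteration $n$, and their weak convergence theorem assumes $\sum a_n<\infty$. We study how far this assumption can be relaxed for Lipschitz operators, keeping their conditions on the other parameters. In finite dimensions it can be deleted. In infinite dimensions the critical growth of $a_1+\dots+a_n$ for monotone operators is $\exp(c\sqrt{\log n})$. For small $c$ and $a_n=O(n^{-1/2})$, weak convergence holds on every solvable monotone problem. For large $c$, it fails for a firmly nonexpansive operator without zeros. Moreover, every nonsummable sequence fails for some pseudomonotone operator, which vanishes at a solution but meets their other hypotheses. Both counterexamples use zero inertia.

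**Key Words:** Variational inequality, adaptive step size, weak convergence, counterexample.

**2020 Mathematics Subject Classification:** 65K15, 47H05, 47J25.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem and its dual have the solution sets
$$S=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},\qquad S_D=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
One always has $S_D\subset S$, with equality if $A$ is pseudomonotone.

He [7] and Solodov and Tseng [15] proposed methods that follow a projected gradient step by a projection onto a separating half-space. Thong et al. [16] combined this scheme with a step size rule of the kind used by Liu and Yang [10], which permits summable increases. Li and Wang [9] added inertia and a factor $q_n$. Their iteration is
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{w:\langle w_n-y_n-\lambda_n(Aw_n-Ay_n),w-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(w_n),\end{cases}\tag{1.1}$$
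$$\lambda_{n+1}=\min\Big\{\frac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+a_n\Big\},\tag{1.2}$$
where a zero denominator gives $+\infty$. They prove weak convergence for quasimonotone operators without zeros in $C$, under Conditions 1–4 below, when $q_n\to1$ and $\sum a_n<\infty$ [9, Theorem 3.4].

Summability caps the step size before the run begins. A similar cap appears in the recent work [4], while the methods in [11, 13] allow sustained growth within different iterations. Scheme (1.1) looks as if it should need no cap. The half-space $T_n$ contains $S_D$ whatever $\lambda_n$ is, and (1.2) keeps $\lambda_n$ away from zero. However, the general theory of half-space methods [5, 14] obtains weak convergence from residuals that tend to zero along the whole sequence. We show that this is where unbounded step sizes cause trouble. Put
$$\Lambda_n=\lambda_1+\sum_{k<n}a_k,\qquad \mathcal G=\limsup_{n\to\infty}\frac{\log\Lambda_n}{\sqrt{\log n}}.$$

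**Our contributions:**

- In finite dimensions we find the exact joint condition on $\{a_n\}$ and $\{q_n\}$ for convergence. If $q_n\to1$, every $\{a_n\}$ satisfies it (Theorem 3.4).
- For solvable monotone Lipschitz problems in any $H$, we prove weak convergence when $q_n\to1$, $a_n=O(n^{-1/2})$ and $\mathcal G<c(\mu)$, where $c(\mu)>0$ (Theorem 3.7). This covers $a_n=1/n$.
- In infinite dimensions, if $\mathcal G>60\log(2/\mu)$, we construct a monotone problem that meets every hypothesis of [9, Theorem 3.4] on $A$ and $C$, but on which the iterates with $\theta_n=0$ do not converge weakly. If $A$ may be pseudomonotone and vanish at a solution, every nonsummable $\{a_n\}$ fails (Theorem 4.2).

The scale $\sqrt{\log n}$ has an informal explanation. While the step size grows to $\Lambda_n$, the residual falls to a negative power of $n$. A step size of order $\Lambda_n$ can then pay for about $\log\Lambda_n$ overshooting steps, and each can multiply the residual by a power of $\Lambda_n$. The two effects balance when $(\log\Lambda_n)^2$ is of order $\log n$.

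Section 2 collects known facts, Section 3 proves the convergence results, and Section 4 contains the counterexamples.

## 2 Preliminaries

**Definition 2.1.** An operator $A:H\to H$ is called, with $x,y$ ranging over $H$,

(i) *firmly nonexpansive* if $\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$;

(ii) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$;

(iii) *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;

(iv) *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$.

We call a set $\mathcal D\subset H\times H$ *compatible* if $\langle g-g',p-p'\rangle\ge\|g-g'\|^2$ for all $(p,g),(p',g')\in\mathcal D$.

**Lemma 2.2.** *Every compatible set lies in the graph of a firmly nonexpansive operator on $H$.*

*Proof.* Compatibility says that $p\mapsto p-2g$ is nonexpansive. Extend this map to a nonexpansive $U:H\to H$ by the Kirszbraun–Valentine theorem [17], and take $(I-U)/2$. □

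**Lemma 2.3.** ([3]) *Let $A:H\to H$ be monotone and continuous. If $p_n\rightharpoonup p$ and $Ap_n\to0$, then $Ap=0$. Moreover, $A+N_C$ is maximal monotone, where $N_C$ is the normal cone operator, so its resolvents are defined on all of $H$.*

**Lemma 2.4.** ([9, proof of Lemma 3.2], after [1]) *Let $0\le\theta_n\le\theta_{n+1}\le1/4$ and $x_{n+1}=P_{T_n}(x_n+\theta_n(x_n-x_{n-1}))$, where the closed convex sets $T_n$ all contain $x^*$. Then $\sum\|x_{n+1}-x_n\|^2<\infty$ and $\lim\|x_n-x^*\|$ exists.*

**Lemma 2.5.** ([12]) *Let $\emptyset\ne D\subset H$. If $\lim\|x_n-x\|$ exists for all $x\in D$ and all weak cluster points of $\{x_n\}$ lie in $D$, then $\{x_n\}$ converges weakly to a point of $D$.*

## 3 Convergence analysis

**Condition 1** $C$ is nonempty, closed and convex.

**Condition 2** $A$ is quasimonotone and $L$-Lipschitz on $H$.

**Condition 3** If $p_n\rightharpoonup p$ and $\liminf\|Ap_n\|=0$, then $Ap=0$.

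**Condition 4** $S_D\neq\emptyset$.

**Condition 5** Every zero of $A$ in $C$ belongs to $S_D$.

Conditions 1–4 are those of [9]. Condition 5 holds if $A$ has no zero in $C$, as assumed there, or if $A$ is pseudomonotone. Every solvable monotone Lipschitz problem satisfies all five.

**Algorithm 1.** Take $\mu\in(0,1)$, $\lambda_1>0$, $0\le\theta_n\le\theta_{n+1}\le1/4$, and arbitrary sequences $a_n\ge0$ and $q_n\ge1$. Starting from $x_0,x_1\in H$, iterate (1.1)–(1.2). Stop if $w_n=y_n$ or $Aw_n=0$.

As in [9], convergence statements concern runs that do not stop. None of our counterexamples stops. Write
$$e_n=w_n-y_n,\quad d_n=e_n-\lambda_n(Aw_n-Ay_n),\quad \rho_n=\frac{\|e_n-d_n\|}{\|e_n\|},\quad \Delta_n=x_n-x_{n-1}.$$
Then $x_{n+1}=w_n-\sigma_nd_n$, where $\sigma_n=\max\{\langle e_n,d_n\rangle,0\}/\|d_n\|^2$, and $\sigma_n=0$ if $d_n=0$. Rule (1.2) gives
$$\lambda_{n+1}=\min\{\mu q_n\lambda_n/\rho_n,\ \lambda_n+a_n\},\qquad \lambda_*:=\min\{\lambda_1,\mu/L\}\le\lambda_n\le\Lambda_n.\tag{3.1}$$
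The definition of $y_n$ gives
$$v_n:=d_n/\lambda_n\in Ay_n+N_C(y_n).\tag{3.2}$$

### 3.1 Quasimonotone operators

**Lemma 3.1.** *Under Conditions 1–4, $\sum\|\Delta_n\|^2<\infty$ and $\lim\|x_n-x^*\|$ exists for each $x^*\in S_D$. Moreover,*
$$(1-\rho_n^2)\|e_n\|^2\le\|x_{n+1}-w_n\|^2\le\|e_n\|^2.\tag{3.3}$$

*Proof.* By (3.2), $\langle v_n,x^*-y_n\rangle\le\langle Ay_n,x^*-y_n\rangle\le0$. Thus $x^*\in T_n$ and Lemma 2.4 applies. The upper bound in (3.3) holds because $y_n\in T_n$. If $\rho_n<1$, then $\langle e_n,d_n\rangle>0$, so $\sigma_nd_n$ is the projection of $e_n$ onto $\mathbb Rd_n$. Hence $\|e_n\|^2-\|\sigma_nd_n\|^2\le\|e_n-d_n\|^2$, which is the lower bound. □

**Lemma 3.2.** *Assume Conditions 1–5. If $e_n\to0$ and $x_n\rightharpoonup p$ along a subsequence, then $p\in S_D$. If $e_n\to0$ along the whole sequence, then $\{x_n\}$ converges weakly to a point of $S_D$.*

*Proof.* We follow [9, 10]. Along the subsequence, $w_n$ and $y_n$ tend weakly to $p$, so $p\in C$. If $Ap=0$, use Condition 5. Otherwise $\liminf\|Aw_n\|>0$ along the subsequence, by Condition 3.

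Fix $y\in C$. The inequality $\langle Aw_n,y-y_n\rangle\ge\langle e_n,y-y_n\rangle/\lambda_n$ gives $\liminf\langle Aw_n,y-w_n\rangle\ge0$. So there are $t_n\to0$ such that $y'_n=y+t_nAw_n$ satisfies $\langle Aw_n,y'_n-w_n\rangle>0$. Quasimonotonicity yields $\langle Ay'_n,y'_n-w_n\rangle\ge0$, and in the limit $\langle Ay,y-p\rangle\ge0$. The last assertion follows from Lemmas 2.5 and 3.1. □

**Remark 3.3.** If $\sum a_n<\infty$ and $q_n\to1$, then $\lambda_n$ has a positive limit, and $\rho_n\le\mu q_n\lambda_n/\lambda_{n+1}\to\mu$. Hence $e_n\to0$ by (3.3). Thus the theorem of Li and Wang holds under Conditions 1–5.

**Theorem 3.4.** *Define $\ell_1=\lambda_1$ and $\ell_{n+1}=\min\{\mu q_n\ell_n,\ell_n+a_n\}$. Algorithm 1 converges to a point of $S_D$ for all starting points and all finite-dimensional problems satisfying Conditions 1–5 if and only if $\inf\ell_n=0$. In particular, if $\limsup\mu q_n<1$, no condition on $\{a_n\}$ is needed.*

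*Proof.* Suppose $\liminf\|e_n\|>0$, and put $\hat\rho_n=\min\{\rho_n,1\}$. By Lemma 3.1, $\sum(1-\hat\rho_n^2)<\infty$, so some tail product of the $\hat\rho_n$ is positive. Let $k_n=\max\{1,\lambda_n/\ell_n\}$. For large $n$,
$$\hat\rho_n\lambda_{n+1}\le\min\{\mu q_n\lambda_n,\lambda_n+a_n\}\le k_n\ell_{n+1},$$
so $k_{n+1}\le k_n/\hat\rho_n$. Thus $\{k_n\}$ is bounded and $\inf\ell_n\ge\lambda_*/\sup k_n>0$.

Consequently, $\inf\ell_n=0$ forces $\liminf\|e_n\|=0$. In finite dimensions, Lemma 3.2 then gives a norm cluster point in $S_D$. By Lemma 3.1 it is the limit.

Conversely, let $\ell=\inf\ell_n>0$. We adapt the operator of [9, Example 4.2]. Take $C=\mathbb R\times\{0\}$, $A(s,t)=(\max\{s,0\}/\ell,\,1)$ and $x_0=x_1=(1,0)$. This operator is monotone and has no zero, and $S_D=(-\infty,0]\times\{0\}$. By induction, $\lambda_n=\ell_n$, $Ay_n=(0,1)$, $d_n=0$ and $x_n=(1,0)\notin S_D$ for all $n$. □

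### 3.2 Monotone operators

In this subsection $A$ is monotone and $L$-Lipschitz, and $S\ne\emptyset$. Put $\nu=(1+\mu)/2$. Call $k$ *good* if $\rho_k\le\nu$ and *bad* otherwise. Call an interval of indices *steady* if $\lambda_k\le2\lambda_i$ for all $i\le k$ in it. Set
$$\varepsilon_k=\|e_k\|^2+\|\Delta_k\|^2.$$
The positive constants $c_0,c_1,c_2,\kappa$ below depend only on $\mu$. By (3.3),
$$\|\Delta_{k+1}\|\le\|\Delta_k\|+\|e_k\|\ \text{ for all }k,\qquad \varepsilon_k\le c_0(\|\Delta_k\|^2+\|\Delta_{k+1}\|^2)\ \text{ for good }k.\tag{3.4}$$

We compare the iterates with an exact proximal sequence, in the spirit of Kobayashi [8]. The weights that absorb the inertia are of the type used in [2].

**Lemma 3.5.** *There is $\kappa\ge1$ such that, whenever $[i,l]$ is steady and $i$ is good,*
$$\sum_{k=i}^l\varepsilon_k\le\kappa(l-i+1)\varepsilon_i+\kappa\Big(\sum_{k\in[i,l]\text{ bad}}\sqrt{\varepsilon_k}\Big)^2.$$

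*Proof.* Let $\beta_k=\sum_{j\ge k}\theta_k\cdots\theta_j\le1/3$, so that $\beta_k=\theta_k(1+\beta_{k+1})$. Put $\hat x_k=x_k+\beta_k\Delta_k$ and $t_k=(1+\beta_{k+1})\sigma_k\lambda_k$. Then
$$p_k:=\hat x_k-\hat x_{k+1}=\beta_k\Delta_k-(1+\beta_{k+1})\Delta_{k+1}=t_kv_k,\qquad\|\hat x_k-y_k\|\le2\sqrt{\varepsilon_k}.$$

Let $M=A+N_C$, and start from $z_i=y_i$ and $u_i=v_i\in Mz_i$. For good $k$, define
$$z_{k+1}=(I+t_kM)^{-1}z_k,\qquad u_{k+1}=(z_k-z_{k+1})/t_k\in Mz_{k+1}.$$
For bad $k$, leave both unchanged. Monotonicity gives $\langle u_k-u_{k+1},u_{k+1}\rangle\ge0$, so $\|u_k\|$ is nonincreasing. For good $k$ we have $\sigma_k\le1/(1-\nu)$. Since $\|d_i\|\le2\|e_i\|$ and the interval is steady, $p'_k:=z_k-z_{k+1}$ satisfies
$$\|p'_k\|\le t_k\|v_i\|\le\frac{6}{1-\nu}\sqrt{\varepsilon_i}.\tag{3.5}$$

Let $k$ be good. Then $\langle p_k,x_{k+1}-y_k\rangle=0$, and $\langle p_k-p'_k,y_k-z_{k+1}\rangle\ge0$ by monotonicity. Therefore
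$$\begin{aligned}\|\hat x_k-z_k\|^2-\|\hat x_{k+1}-z_{k+1}\|^2&\ge\|p_k-p'_k\|^2+2\langle p_k-p'_k,\hat x_{k+1}-y_k\rangle\\&\ge\|p_k\|^2+2\beta_{k+1}\langle p_k,\Delta_{k+1}\rangle-2\langle p'_k,\hat x_k-y_k\rangle\\&\ge\|\Delta_{k+1}-\beta_k\Delta_k\|^2-\beta_{k+1}^2\|\Delta_{k+1}\|^2-4\|p'_k\|\sqrt{\varepsilon_k}\\&\ge\tfrac59\|\Delta_{k+1}\|^2-\tfrac29\|\Delta_k\|^2-4\|p'_k\|\sqrt{\varepsilon_k}.\end{aligned}$$
The last line uses $\|a-\beta b\|^2\ge(1-\beta)\|a\|^2-\beta(1-\beta)\|b\|^2$.

Put $V_k=\|\hat x_k-z_k\|^2+\frac13\|\Delta_k\|^2$. By (3.4), (3.5) and Young's inequality, there are $c_1\le1$ and $c_2$ with
$$V_{k+1}+c_1\varepsilon_k\le V_k+c_2\varepsilon_i\quad\text{for good }k.$$
For bad $k$, the bound $\|p_k\|\le\frac43\|e_k\|$ and (3.4) give $\sqrt{V_{k+1}}\le\sqrt{V_k}+2\sqrt{\varepsilon_k}$. Hence the square root of
$$V_k+c_1\sum_{i\le j<k}\varepsilon_j+c_2(l+1-k)\varepsilon_i$$
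does not increase at good steps, and increases by at most $3\sqrt{\varepsilon_k}$ at bad steps. Compare $k=l+1$ with $k=i$ and use $V_i\le5\varepsilon_i$. □

**Lemma 3.6.** *If $k<n$ and $\lambda_{k+1}\le2\lambda_k$, then $\sqrt{\varepsilon_{k+1}}\le8(1+L\Lambda_n)\sqrt{\varepsilon_k}$.*

*Proof.* By (3.2), $y_k=P_C(y_k+\lambda_{k+1}(v_k-Ay_k))$. Since $P_C$ is nonexpansive,
$$\|e_{k+1}\|\le(2+L\Lambda_n)\|w_{k+1}-y_k\|+2\|d_k\|.$$
We have $\|d_k\|\le(1+L\Lambda_n)\|e_k\|$, $\|\Delta_{k+1}\|\le2\sqrt{\varepsilon_k}$, and $\|w_{k+1}-y_k\|\le\|e_k\|+\frac14\|\Delta_{k+1}\|\le2\sqrt{\varepsilon_k}$. These bounds give the claim. □

**Theorem 3.7.** *There is $c(\mu)>0$ with the following property. Let $A$ be monotone and Lipschitz, let $S\ne\emptyset$, and suppose that*
$$q_n\to1,\qquad a_n=O(n^{-1/2}),\qquad\mathcal G<c(\mu).$$
*Then the iterates of Algorithm 1 converge weakly to a point of $S$.*

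For nonincreasing $\{a_n\}$ the second assumption follows from the third, because $na_n\le\Lambda_{n+1}$.

*Proof.* Let $n$ be large, $m=\lfloor n^{1/6}\rfloor$ and $I=[n-m^2,n]$. We have $\lambda_{k+1}\le(1+a_k/\lambda_*)\lambda_k$ and $\prod_{k\in I}(1+a_k/\lambda_*)\le2$, so $I$ is steady. At bad $k\in I$, (3.1) gives $\lambda_{k+1}\le\chi\lambda_k$, where $\chi=\sqrt{\mu/\nu}<1$. The number $J$ of bad indices in $I$ therefore satisfies
$$J\le\frac{\log(2\Lambda_n/\lambda_*)}{\log(1/\chi)}.\tag{3.6}$$
In particular $J+2\le\sqrt m$. So $I$ contains $m$ consecutive good indices, ending at some $l_0$.

Let $R$ be the sum of $\varepsilon_k$ over all good $k\ge1$. It is finite by (3.4). For $l\in[l_0,n]$, let $b_l$ be the sum of $\sqrt{\varepsilon_k}$ over the bad $k\in(l_0,l]$. We claim that
$$\varepsilon_l\le Rm^{-1/(4\kappa)}+2\kappa b_l^2.\tag{3.7}$$
We may assume $\varepsilon_l\ge2\kappa b_l^2$. Put $E_i=\sum_{k=i}^l\varepsilon_k$. If $i=l-j+1$ is good and $2\le j\le m$, Lemma 3.5 gives $E_i\le\kappa j\varepsilon_i+E_i/2$, and so
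$$E_{i+1}\le\Big(1-\frac1{2\kappa j}\Big)E_i.$$
For the at most $J$ other values of $j$, use $E_{i+1}\le E_i$. Multiplying, we obtain
$$\varepsilon_l\le\Big(\frac{J+2}m\Big)^{1/(2\kappa)}E_{l-m+1}\le m^{-1/(4\kappa)}(R+b_l^2),$$
which proves (3.7).

Thus $\sqrt{\varepsilon_l}\le Y_l:=\sqrt R\,m^{-1/(8\kappa)}+\sqrt{2\kappa}\,b_l$. If $l+1$ is good, then $Y_{l+1}=Y_l$. If it is bad, Lemma 3.6 gives $Y_{l+1}\le(1+8\sqrt{2\kappa}(1+L\Lambda_n))Y_l$. Since $b_{l_0}=0$, (3.6) yields
$$\log\|e_n\|\le-\frac{\log n}{48\kappa}+\frac{(\log\Lambda_n+O(1))^2}{\log(1/\chi)}+O(1).$$
With $c(\mu)=(\log(1/\chi)/(48\kappa))^{1/2}$, the right side tends to $-\infty$. Lemma 3.2 completes the proof. □

## 4 Counterexamples

In this section $H$ is infinite-dimensional and $\theta_n=0$, so $w_n=x_n$. Fix orthonormal vectors $u,u'$ and let
$$C=\{u,u'\}^\perp.$$
We prescribe an orbit and the operator values along it, and then apply Lemma 2.2. Genel and Lindenstrauss [6] used Kirszbraun's theorem in this way to disprove a strong convergence statement.

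The orbit is built in stages. In each stage it waits near a multiple of a unit vector $z$ while the step size grows. It then leaves $C$ and returns near a multiple of a new unit vector $z'$, with little loss of norm. The next lemma describes the part after the wait.

**Lemma 4.1.** *Let $K\ge6$ be an integer, $Q\ge(2/\mu)^{5K}$, $h=Q^{-K-1}$ and $1\le r\le2$. Take mutually orthogonal unit vectors $z,z',b$ and planes $\Pi_1,\dots,\Pi_K$ in $C$, and let $E$ be their span together with $u$. Suppose that $x_N=rz$ and $\lambda_N\ge Q^{12}$. Put*
$$\eta=h/\lambda_N,\qquad\Sigma=\{(r+t)z:0\le t\le Q^{-3}\},\qquad N'=N+4K+2.$$
*Then there are a finite set $\mathcal F\subset E\times E$, a number $r'\in[r-3/K,r)$, and a vector $\zeta\in E\cap\{z,z',u\}^\perp$ with $\|\zeta\|\le3/Q$, such that the following hold.*

*(i) Suppose an operator takes the values prescribed by $\mathcal F$, equals $\eta z$ at $rz$, and equals a positive multiple of $z'$ at $\zeta+r'z'$. Then Algorithm 1 reaches $x_{N'}=\zeta+r'z'$ without stopping, and $\langle x_n,u\rangle\ge r'/2$ for some $n\in(N,N')$.*

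*(ii) Each $(p,g)\in\mathcal F$ satisfies $\|p\|\le3$, $\|g\|\le1/Q$, $\langle p,z\rangle\ge0$ and $\langle p,z\rangle^2+\langle p,u\rangle^2\le r^2$.*

*(iii) The set $\mathcal D=\mathcal F\cup(\Sigma\times\{\eta z\})$ is compatible. Moreover, $\langle g,p-q\rangle>\|g\|^2$ for all $(p,g)\in\mathcal D$ and all $q$ in*
$$Z=\{\zeta+sz'+s'u:\ s\ge0,\ s^2+s'^2\le r'^2\}.$$

*Proof.* **Step 1: a preliminary path.** Put $h_i=Q^ih$, so that $h_{K+1}=1$, and put $r_0=r-h/2$. A bar denotes the component in $F=\operatorname{span}\{z,u,z'\}$. Fix orthonormal coordinates in each $\Pi_i$. For $n>N$, both $x_n$ and $y_n$ have $b$-coordinate $h/2$. For $N\le n<N'-1$, their components in $\Pi_i$ are $h_i$ times the following vectors.

| index | $x_n$ | $y_n$ |
|---|---|---|
| $n<N+2i-1$ | $(0,0)$ | $(0,0)$ |
| $n=N+2i-1$ | $(0,0)$ | $(1,0)$ |
| $n=N+2i$ | $(1,0)$ | $(1,2)$ |
| $n>N+2i$ | $(2,1)$ | $(1,2)$ |

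Let $\zeta$ be the sum of $(h/2)b$ and the vectors $h_i(2,1)\in\Pi_i$. With $\delta=\pi/(4K)$ and $0\le k\le2K$, set
$$f_k=\cos^2(k\delta)\,z+\sqrt2\sin(k\delta)\cos(k\delta)\,u+\sin^2(k\delta)\,z',\qquad r_k=r_0\cos^{2k}\delta.$$
Then $\langle f_k,f_l\rangle=\cos^2((k-l)\delta)$. The path has four parts.

- *Opening step*, $n=N$. Here $y_N=(r-h)z$.
- *Ramp*, $N<n\le N+2K$. Here $\bar x_n=r_0z$ and $\bar y_n=(r_0-h/Q)z$.
- *Arc*, $n=N+2K+1+k$ with $0\le k<2K$. Here $\bar x_n=r_kf_k$ and $\bar y_n=0$.
- *Closing step*, $n=N'-1$. Here $x_n=\zeta+r_{2K}z'$ and $y_n=x_{N'}=\zeta+r'z'$, where $r'=r_{2K}-1/Q$.

Since $1-\cos^{4K}\delta\le\pi^2/(8K)$, we have $r'>r-3/K\ge1/2$. At $k=K$ the $u$-coordinate is $r_K/\sqrt2>r'/2$. Direct inspection shows that $s_n:=x_n-x_{n+1}$ satisfies
$$s_n\ne0,\qquad y_n\in C,\qquad\langle s_n,x_{n+1}-y_n\rangle=0\qquad(N\le n<N').\tag{4.1}$$
Along the arc, the $z$-coordinate of $x_n$ strictly decreases. The $z'$-coordinate strictly increases, except at the last arc step, where it is unchanged. This follows from
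$$\cos\delta\,\sin((k+1)\delta)-\sin(k\delta)=\sin\delta\,\cos((k+1)\delta).$$

**Step 2: inequalities at the points $x_n$.** Let $N<n<N'$. Say that $n$ has *level* $i\le K$ if $n\in\{N+2i-1,N+2i\}$, and level $K+1$ otherwise. Write $\hat h_n=h_i$ if $n$ has level $i$. Then $\|e_n\|\le3\hat h_n$.

We estimate $\Gamma_n(q)=\langle e_n,x_n-q\rangle$ at the *path points*. These are the points $x_m$ with $N<m<N'$, the points $y_m$ with $N\le m<N'-1$, and the points of $Z$.

For $n<N'-1$, the plane $\Pi_i$ contributes nothing to $\Gamma_n(q)$ if $n<N+2i-1$. Otherwise it contributes $h_i^2$ times the following entry, where the columns list the component of $q/h_i$ in $\Pi_i$.

| index | $(0,0)$ | $(1,0)$ | $(2,1)$ | $(1,2)$ |
|---|---|---|---|---|
| $n=N+2i-1$ | 0 | 1 | 2 | 1 |
| $n=N+2i$ | 0 | 0 | 2 | 4 |
| $n>N+2i$ | 1 | 0 | 0 | 2 |

The direction $b$ contributes nothing. The contribution of $F$ is nonnegative at every path point:

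- On the ramp it equals $(h/Q)(r_0-\langle q,z\rangle)$. This is at least $h^2/Q^2$ if $q=y_m$.
- On the arc it equals $\langle r_kf_k,r_kf_k-\bar q\rangle$. For $\bar q=r_lf_l$ with $l\le k$, it is nonnegative because $0\le\cos(j\delta)\le\cos^j\delta$ for $0\le j\le2K$. The case $l=0$ also covers $\bar q=tz$ with $t\le r_0$. If $q=x_m$ with $m>n$, or $q\in Z$, then $\|\bar q\|\le r_{k+1}$ and the contribution is at least $r_k^2\sin^2\delta\ge1/Q$.
- At the closing step, the whole of $\Gamma_n(q)$ equals $(r_{2K}-\langle q,z'\rangle)/Q\ge0$.

We deduce that
$$\Gamma_n(q)\ge Q^{-6}\hat h_n^2\quad\text{if }q=y_m,\ \text{ or }q=x_m\text{ with }m>n,\ \text{ or }q\in Z.\tag{4.2}$$
This is immediate at the closing step, so let $n<N'-1$ have level $i$. For a later $x_m$ or a point of $Z$, use $\Pi_i$ on the ramp and $F$ on the arc. For $q=y_m$ and $i\le2$, use $F$. For $q=y_m$ and $i\ge3$, note that $y_m$ never has a component of type $(2,1)$, and has type $(1,0)$ in at most one plane. So $\Pi_{i-1}$ or $\Pi_{i-2}$ contributes at least $h_{i-2}^2$.

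Similarly, for $N<m<n$,
$$\Gamma_n(x_m)\ge0,\qquad\text{and either }\ \hat h_m\ge\hat h_n/Q\ \text{ or }\ \Gamma_n(x_m)\ge Q^{-2}\hat h_n^2.\tag{4.3}$$
Indeed, if $n$ has level $i$ and $m$ has level at most $i-2$, then $x_m$ has zero component in $\Pi_{i-1}$ and along $z'$.

Now let $(\lambda_n)_{N\le n<N'}$ range over the compact set $\mathcal L$ of tuples that start at $\lambda_N$ and satisfy $\mu\lambda_n\le\lambda_{n+1}\le\Lambda_{n+1}$. The choice of $Q$ gives $\lambda_n\ge2\lambda_m/Q$ for $m\le n$. Put
$$g_n=e_n/\lambda_n,\qquad\omega_n=\hat h_n^2/\lambda_n,\qquad\text{so that}\quad\|g_n\|^2\le9Q^{-11}\omega_n.$$
By (4.2), and because $\eta h/2>\eta^2$,
$$\langle g_n,x_n-q\rangle>\|g_n\|^2,\qquad\langle\eta z,p-q\rangle>\eta^2\qquad(p\in\Sigma;\ q=y_m\text{ or }q\in Z).\tag{4.4}$$
In the first alternative of (4.3) we have $\omega_m\ge Q^{-3}\omega_n$. Hence (4.2) and (4.3) give, for $N<m<n<N'$,
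$$\langle g_n-g_m,x_n-x_m\rangle\ge Q^{-9}\max\{\omega_m,\omega_n\}>\|g_n-g_m\|^2.\tag{4.5}$$
Finally, for $p=(r+t)z\in\Sigma$,
$$\langle g_n-\eta z,x_n-p\rangle\ge\max\{\eta h/4,\ Q^{-4}\omega_n\}>\|g_n-\eta z\|^2.\tag{4.6}$$
To check the first inequality on the ramp, note that the $z$-coordinate contributes
$$\Big(\eta-\frac h{Q\lambda_n}\Big)\Big(t+\frac h2\Big)\ge\frac{\eta h}4.$$
At level 1 this suffices, since $\omega_n\le Q^3\eta h/2$. At a level $i\ge2$, the plane $\Pi_{i-1}$ adds $Q^{-2}\omega_n$. After the ramp we have $\langle\eta z,p-x_n\rangle\ge\eta h/2$. In addition, $\Gamma_n(p)\ge Q^{-2}-3Q^{-3}$ on the arc and $\Gamma_n(p)=r_{2K}/Q$ at the closing step. This proves (4.6).

**Step 3: tilting the path.** We perturb the path by a small parameter $\tau>0$, preserving (4.1), so that
$$\langle P_Cs_n,y_n-q\rangle>0\quad\text{for }N\le n<N'-1,\ \text{ if }q\in Z\text{ or }q=y_m\text{ with }n<m<N'-1.\tag{4.7}$$

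On the ramp, lower the $z$-coordinates of $x_n$ and $y_n$ by $(n-N-1)\tau$, and start the arc at radius $r_0-2K\tau$. Restore (4.1) by an $O(\tau)$ change of one coordinate of $y_n$ in $\Pi_i$: the first if $n=N+2i-1$, and the second if $n=N+2i$.

On the arc, take $\bar y_n=(2K-k)\tau z$, and let $r_{k+1}$ be the larger root $t$ of
$$\langle r_kf_k-tf_{k+1},\ tf_{k+1}-\bar y_n\rangle=0.$$
For $\tau=0$ the roots are $0$ and $r_k\cos^2\delta$, so the path depends continuously on small $\tau$. Define the closing step, $r'$ and $Z$ from the new $r_{2K}$ as before.

For $n\le N+2K$, we have $s_n\in C$, and the left side of (4.7) equals $\langle s_n,x_{n+1}-q\rangle$. Its $z$-part is positive and its $b$-part is zero. If $q$ has component $h_i(t_1,t_2)$ in $\Pi_i$, the remaining part is $h_i^2(t_1-1)\ge0$ for $n=N+2i-1$, and $h_i^2(t_1+t_2-3)=0$ for $n=N+2i$.

On the arc, $P_Cs_n=\alpha z+\alpha'z'$ with $\alpha>0$, which gives (4.7) for $q=y_m$. For $q\in Z$ with $z'$-coordinate $s\in[0,r']$, the left side is $\alpha(2K-k)\tau-\alpha's$. If $k<2K-1$, it is positive because $\alpha'<0$. If $k=2K-1$, then (4.1) reads $\alpha'r_{2K}=\alpha\tau$, and the left side equals $\alpha'(r_{2K}-s)>0$.

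By compactness, we can fix $\tau$ so small that the strict inequalities between the outer terms of (4.4)–(4.6) persist for all tuples in $\mathcal L$. The strict bounds on $r'$ and on the $u$-coordinate persist as well.

**Step 4: the operator values.** For small $\epsilon>0$, put $\epsilon_n=\epsilon^{\,n-N+1}$. For $n=N,\dots,N'-2$ in turn, prescribe
$$Ax_n=e_n/\lambda_n-\epsilon_n(s_n-P_Cs_n),\qquad Ay_n=\epsilon_nP_Cs_n,$$
and compute $\lambda_{n+1}$ from (1.2). At the closing step prescribe $Ax_n=e_n/\lambda_n$. Note that $Ax_N=\eta z$. Let $\mathcal F$ consist of the other prescribed pairs.

For $n<N'-1$, these values give $P_C(x_n-\lambda_nAx_n)=y_n$ and $d_n=\lambda_n\epsilon_ns_n$. By (4.1), $P_{T_n}x_n=x_{n+1}$ and $\langle e_n,s_n\rangle=\|s_n\|^2$. If $\epsilon_n\Lambda_n\le1$, it follows that $\rho_n\le1$, and hence $\lambda_{n+1}\ge\mu\lambda_n$. The actual step sizes therefore form a tuple in $\mathcal L$. At the closing step, $e_n$ and $d_n=\lambda_nAy_n$ are positive multiples of $z'$, so $x_{n+1}=y_n$.

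As $\epsilon\to0$, the values at the $y_n$ tend to zero, and $Ax_n-g_n\to0$ uniformly on $\mathcal L$. Thus, for small $\epsilon$, (4.4)–(4.6) give every inequality in (iii) that involves a value at some $x_n$ or on $\Sigma$. In particular $Ax_n\ne0$. For two points $y_n,y_m$ with $n<m$,
$$\langle Ay_n-Ay_m,y_n-y_m\rangle-\|Ay_n-Ay_m\|^2=\epsilon_n\big(\langle P_Cs_n,y_n-y_m\rangle+O(\epsilon)\big),$$
which is positive by (4.7). In the same way, $\langle Ay_n,y_n-q\rangle>\|Ay_n\|^2$ on $Z$. This proves (i) and (iii), and (ii) is clear from the construction. □

**Theorem 4.2.** *Let $H$ be infinite-dimensional, let $\theta_n=0$, and let $\{q_n\}$ be bounded.*

*(a) If $\mathcal G>60\log(2/\mu)$, there are a firmly nonexpansive operator $A$ with no zero in $H$ and a starting point such that Conditions 1–5 hold, but the iterates of Algorithm 1 do not converge weakly. They have a weak cluster point outside $C$.*

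*(b) If $\sum a_n=\infty$, the same failure occurs for a pseudomonotone, $3$-Lipschitz operator that satisfies Conditions 1–5 and vanishes at a solution.*

*Proof.* Choose orthonormal vectors $z_1,z_2,\dots$ in $C$, leaving infinitely many orthogonal directions unused. Start at $x_0=x_1=2z_1$. Stage $j$ begins at an index $n_0$ with
$$x_{n_0}=\xi_j+R_jz_j,\qquad 1<R_j\le2,$$
where $\xi_j$ is the sum of the vectors $\zeta$ from earlier stages.

**Step 1: waiting.** For $n_0\le n\le N$ we arrange that $Ax_n=\eta_nz_j$ with $\eta_n>0$. Then
$$x_{n+1}=y_n=x_n-\lambda_n\eta_nz_j\qquad(n_0\le n<N).$$
We show that, for arbitrarily large $K$ and with $Q_0=(2/\mu)^{5K}$, one can achieve
$$\lambda_N\ge(2Q_0)^{12},\qquad(2Q_0)^{-K-1}\le\lambda_N\eta_N\le Q_0^{-K-1},\qquad\|x_N-x_{n_0}\|\le(2Q_0)^{-3}.\tag{4.8}$$

In case (a), put $K=\lceil\sqrt{\log N}\rceil$. The hypothesis gives arbitrarily large $N$ with $\Lambda_N\ge2\max\{(2Q_0)^{12},\Lambda_{n_0}\}$. Take $\eta_n=Q_0^{-K-1}/\Lambda_N$ throughout. Each waiting step adds $a_n$ to the step size, so $\Lambda_N/2\le\lambda_N\le\Lambda_N$. The distance travelled is at most $NQ_0^{-K-1}\le\exp(K^2)Q_0^{-K-1}\le(2Q_0)^{-3}$.

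In case (b), take $K$ large with $2^K\ge\sup q_n$. Choose $n'$ with $\Lambda_{n'}-\Lambda_{n_0}\ge(2Q_0)^{12}$, and let $\eta_n=Q_0^{-K-1}/(n'\Lambda_{n'})$ for $n_0\le n\le n'$. Then $\lambda_{n'}\ge(2Q_0)^{12}$. From $n'$ on, let $\eta_{n+1}=(1+\mu)\eta_n$. At these steps $\rho_n=\mu$, so $\lambda_n\le\lambda_{n+1}\le q_n\lambda_n$. Hence $\lambda_n\eta_n$ grows by a factor between $1+\mu$ and $2^{K+1}$. Let $N\ge n'$ be the first index at which it reaches $(2Q_0)^{-K-1}$. The distance travelled is at most $(1+1/\mu)Q_0^{-K-1}$, and (4.8) follows.

**Step 2: joining the stages.** Define $Q\in[Q_0,2Q_0]$ by $Q^{-K-1}=\lambda_N\eta_N$. Apply Lemma 4.1, translated by $\xi_j$, with $z=z_j$, $z'=z_{j+1}$, $r=\langle x_N,z_j\rangle$, and unused directions for $b$ and the planes. This leads to the start of stage $j+1$, with $R_{j+1}=r'$. Let $\mathcal D_j$ consist of the translated set $\mathcal F$ and the pairs $(p,\eta_Nz_j)$ with $p\in[x_{n_0},x_N]$.

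Take $K$ so large that $R_j-R_{j+1}$ and $3/Q$ are at most $2^{-j}$. Then all radii exceed 1, the $\xi_j$ converge to some $\xi\in C$, and all prescribed points have norm at most 4.

The values of an earlier stage lie in its space $E$. By Lemma 4.1(ii), every point of a later stage projects onto that $E$ inside the corresponding set $Z$. By Lemma 4.1(iii) and compactness, there is $\gamma_j>0$, fixed before stage $j$ is built, such that
$$\langle g,p-p'\rangle\ge\|g\|^2+\gamma_j\qquad\text{for }(p,g)\in\bigcup_{i<j}\mathcal D_i,\quad(p',g')\in\mathcal D_j.$$
Since $\|g'\|\le1/Q$, these pairs are compatible once $K$ is large enough. We also take $K$ so large that $\|x_N-x_{n_0}\|$ is less than half the distance from $x_{n_0}$ to the points of the earlier sets $\mathcal D_i$. This distance is positive by the last inequality.

Thus $\bigcup_j\mathcal D_j$ is compatible. Let $B$ be a firmly nonexpansive extension. Replacing $B$ by $PBP$, where $P$ projects onto $\{u'\}^\perp$, we may assume that its values are orthogonal to $u'$. Since $\xi_j+R_jz_j\rightharpoonup\xi$ and the values of $B$ at these points tend to zero, Lemma 2.3 gives $B\xi=0$.

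**Step 3: the operator in case (a).** Put $A=B+u'$. It is firmly nonexpansive and has no zero, and $\xi\in S=S_D$. Adding the constant $u'\perp C$ changes neither $y_n$, $d_n$ nor $\lambda_n$. So Algorithm 1 follows the constructed orbit.

**Step 4: the operator in case (b).** Let $W$ be the set of indices $n_0\le n\le N$ of all stages. Put
$$\psi(x)=\inf_{n\in W}\big(\eta_n+2\|x-x_n\|\big),$$
and let $Ax$ be the projection of $Bx$ onto the closed ball of radius $\psi(x)$ about 0. Then $A$ is 3-Lipschitz. Waiting points of different stages are at distance at least 1, so $\psi>0$ everywhere. Hence $A$ is a pointwise positive multiple of $B$. It is therefore pseudomonotone, with $A\xi=0$ and $\xi\in S_D$.

If $\psi(p_k)\to0$, then $p_k$ approaches waiting points of later and later stages, so $Bp_k\to0$. Since $\|A\|=\min\{\|B\|,\psi\}$, it follows that $Ap_k\to0$ implies $Bp_k\to0$. Lemma 2.3 now gives Condition 3.

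It remains to check the values of $A$ on the orbit. Within a waiting phase, $\eta_k$ increases only when $\lambda_k\ge1$, and then by $\mu\eta_k\le\|x_{k+1}-x_k\|$. Thus $|\eta_m-\eta_n|\le\|x_m-x_n\|$ within that phase.

Let $x_n$ be a waiting point of stage $j$. Let $p$ be a prescribed point of another stage, or a point from the set $\mathcal F$ of stage $j$. Then $\|x_n-x_N\|\le\|p-x_n\|$. For earlier stages this follows from the choice of $K$, and otherwise from $\langle p,z_j\rangle\le r$. Consequently,
$$\|Bp\|\le\eta_N+\|p-x_n\|\le\eta_n+2\|p-x_n\|.$$
It follows that $\psi(x_n)=\eta_n$ for $n\in W$, and that $\psi\ge\|B\|$ at all other points of the orbit. So $A$ has exactly the required values.

In both cases $\langle x_n,u\rangle=0$ at the start of each stage, and $\langle x_n,u\rangle\ge1/2$ at some index in each stage. The bounded sequence $\{x_n\}$ therefore does not converge weakly, and it has a weak cluster point outside $C$. □

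Remark 3.3 and Theorems 3.7 and 4.2 give the following thresholds. Here "guaranteed" means for every problem in the stated class, all starting points and all $\{\theta_n\}$ allowed in Algorithm 1.

**Corollary 4.3.** *Let $H$ be infinite-dimensional and $q_n\to1$.*

*(i) Under Conditions 1–5, weak convergence is guaranteed if and only if $\sum a_n<\infty$.*

*(ii) For solvable monotone Lipschitz problems and $a_n=n^{-\gamma}$, it is guaranteed if and only if $\gamma\ge1$.*

*(iii) For the same problems and $a_n=n^{-1}\exp((\log n)^s)$ with $s>0$, it is guaranteed if $s<1/2$ and is not guaranteed if $s>1/2$.*

*Statements (ii) and (iii) remain true if $A$ is also required to have no zero.*

**Remark 4.4.** Theorems 3.7 and 4.2(a) locate the monotone threshold for $\log\Lambda_n$ up to a factor depending on $\mu$; we do not determine the best constant. For quasimonotone operators without zeros in $C$, which is the exact class of [9], increments $n^{-\gamma}$ are admissible for $\gamma>1$ and inadmissible for $\gamma<1$. Our results do not decide that class for slowly divergent sums such as $\sum1/n$.
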